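# Nearly Useless Primitives for Secure Two-Party Computation Can Be Powerful Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two semi-honest parties and information-theoretic security, primitives that are individually incomplete remain incomplete when pooled. We show that this fact is not stable. For every $\epsilon>0$ there are a source and a two-input primitive, on finite alphabets depending on $\epsilon$, that each have oblivious transfer (OT) capacity at most $\epsilon$ but together yield at least $1/\epsilon$ bit OTs per use. We then determine what a suitably chosen, nearly useless helper can unlock.

- The most that a source $(X,Y)$ can add to the string OT capacity of another primitive is exactly $H(\tilde X|Y)$, where $\tilde X$ is $X$ with redundancy removed. Nearly useless helpers approach this value.
- For an arbitrary primitive, the best bit OT rate with a nearly useless helper lies between $G/2$ and $G$. Here $G$ is the largest gap between Wyner common information and mutual information that the primitive produces on independent inputs.
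- Up to boundary points, we characterize the input lengths at which $n$ source samples and helpers of total gap $o(n)$ can securely share every deterministic function.

## I. Introduction

Two parties, Alice and Bob, who can only exchange messages cannot compute most functions with information-theoretic privacy, even if both are semi-honest. They can compute every function once they are given a *complete* primitive, such as oblivious transfer [1]. Maji, Prabhakaran, and Rosulek [2] characterized the complete primitives, building on Kilian [3]. Wang, Ishwar, and Rane [4] gave an information-theoretic derivation: a primitive is complete exactly when, on independent uniform inputs, the Wyner common information between its two sides exceeds their mutual information. Their proof also shows that pooling incomplete primitives never gives completeness. We ask whether that conclusion is stable. If two primitives are each *nearly* useless, is the pair nearly useless? If not, what is a primitive worth when a nearly useless one is available beside it?

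The usual measure of worth is the OT capacity of Nascimento and Winter [5]. Upper bounds for sources and one-way channels come from secret key agreement [6], [7], from monotones [8], and from the tension region [9], [10]. Recent work has improved the lower bounds for channels [11], [12]. These bounds evaluate a resource in isolation, and they do not cover its use alongside a primitive in which both parties have inputs. In quantum information theory, useless or nearly useless channels can activate each other [13], [14]. Winter and Yang [15] defined the *potential capacity* of a channel as the most it can add to another channel, and we borrow that notion. Prettico and Acín [16] gave evidence for activation in classical key agreement. We know of no earlier activation result for two-party OT capacity.

Our main contribution is a construction showing that activation occurs and is unbounded, together with converses that identify its extent. Two quantities that serve in [4] as tests of triviality, the common information gap and the conditional entropy after removing redundancy, turn out to govern rates. The construction is a primitive that we call a *lock*. It hashes a block of symbols from each party and derives one-time pads from what the hashes leave hidden. For true source samples, both pads stay secret. For blocks that the parties make up themselves, one block is given away. The main step is to show that the parties cannot get around this by feeding the lock's outputs back into it. Our locks depend on the source and have large alphabets, and all results concern semi-honest parties.

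## II. Problem Formulation

### A. Primitives and Protocols

We use the model of [4]. All alphabets are finite, logarithms are binary, and $d$ denotes variational distance. A *primitive* $W$ is a memoryless channel $P_{U,V|A,B}$. Alice supplies $A$ and receives $U$, while Bob supplies $B$ and receives $V$. A *source* is a primitive without inputs, and we write its outputs as $(X,Y)$.

A protocol is a fixed finite sequence of steps. Each step is a local randomization, an error-free message, or a call to a primitive on inputs computed from the current views. Alice's view $R$ and Bob's view $S$ contain everything that the respective party has seen. Messages and local randomness are free.

### B. Security Definitions

Let $F:\{0,1\}^k\times\{0,1\}^l\to\{0,1\}^m$. Alice and Bob start with independent uniform inputs $Q\in\{0,1\}^k$ and $T\in\{0,1\}^l$. They compute outputs $O_A$ and $O_B$ from their final views. The protocol *shares $F$ with error $\epsilon$* if

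$$\Pr[O_A\oplus O_B\ne F(Q,T)]\le\epsilon,\tag{1}$$

$$d(P_{Q,S},P_QP_S)\le\epsilon,\qquad d(P_{T,R},P_TP_R)\le\epsilon.\tag{2}$$

Sharing gives ordinary secure evaluation, since each party can send its share of the bits that the other is meant to learn.

### C. Oblivious Transfer Capacities

*String OT* of length $k$ is the case $l=1$, $F(Q,T)=TQ$. Alice then holds the strings $O_A$ and $O_A\oplus Q$, and Bob holds the one selected by $T$. A batch of $k$ *bit OTs* is the case in which $l=k$ and $F$ is the coordinatewise product.

Let $C_{\rm str}(W)$ be the supremum of the rates $k/N$ at which $N$ calls to $W$ give string OT with error tending to zero as $N\to\infty$. This is the usual OT capacity. Define $C_{\rm rev}(W)$ by exchanging the roles of the parties, and define $C_{\rm bit}(W)$ using bit OTs. We write $C_{\rm str}(P,W)$, and so on, when the protocol may make $N$ calls to each of $P$ and $W$ in any order.

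Shares of a product $tq$ of private uniform values can be turned into shares of $TQ$, as in [17]. The parties announce $Q\oplus q$ and $T\oplus t$ and use

$$TQ=tq\oplus t(Q\oplus q)\oplus(T\oplus t)Q.\tag{3}$$

Using the same choice bit in every coordinate shows that $C_{\rm bit}\le\min(C_{\rm str},C_{\rm rev})$. For a source, all three capacities are at most $I(X;Y)$ [6].

## III. Characterization Results

### A. Preliminaries

The Wyner common information $C(X;Y)$ is the minimum of $I(X,Y;Z)$ over Markov chains $X\leftrightarrow Z\leftrightarrow Y$ [18]. The *gap region* $\mathcal G(X;Y)$ is the set of pairs $(\alpha,\beta)$ such that some such $Z$ satisfies

$$I(X;Z|Y)\le\alpha,\qquad I(Y;Z|X)\le\beta.$$

It is a slice of the tension region of [9], and is closed and convex. The smallest value of $\alpha+\beta$ on it is the *gap*

$$G(X;Y):=C(X;Y)-I(X;Y),$$

which is called Wyner tension in [19]. For a primitive, we put

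$$G(W):=\sup_{P_AP_B}G(A,U;B,V),$$

where the supremum is over independent inputs. By [4, Theorem 1 and Lemma 7], $G(W)=0$ exactly when $W$ is incomplete.

We call $W$ *$\epsilon$-weak* if $G(W)$, $C_{\rm str}(W)$ and $C_{\rm rev}(W)$ are all at most $\epsilon$. Then $C_{\rm bit}(W)\le\epsilon$ as well. Such a primitive is nearly useless both operationally and by the criterion of [4].

Finally, $\tilde X$ denotes the class of $X$ when symbols $x,x'$ with $P_{Y|X=x}=P_{Y|X=x'}$ are identified.

### B. Main Results

The first theorem gives the boundary of the gap region an operational meaning.

**Theorem 1.** *Let $(X,Y)$ be a source and let $\alpha,\beta>0$. Put $k=\lfloor n\alpha\rfloor$ and $l=\lfloor n\beta\rfloor$.*

*(a) Suppose $(\alpha,\beta)\notin\mathcal G(X;Y)$. There are constants $\lambda$ and $n_0$, depending only on the source and $(\alpha,\beta)$, with the following property. For every $n\ge n_0$ and every $F$ with input lengths $k$ and $l$, there is a primitive $L$ satisfying*

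$$G(L)\le6,\qquad C_{\rm str}(L)\le\lambda,\qquad C_{\rm rev}(L)\le\lambda,$$

*such that $n$ samples and one call to $L$ share $F$ with error exponentially small in $n$.*

*(b) Suppose $(\alpha,\beta)$ is an interior point of $\mathcal G(X;Y)$. Let $F$ multiply its zero-padded inputs in the field with $2^{\max(k,l)}$ elements. Then $F$ cannot be shared with vanishing error from $n$ samples and additional calls to primitives whose gaps, summed over the calls, are $o(n)$.*

The second theorem determines the potential capacity of every source.

**Theorem 2.** *For every source $P=P_{X,Y}$,*

$$\sup_W\,\big[C_{\rm str}(P,W)-C_{\rm str}(W)\big]=H(\tilde X|Y),$$

*where $W$ ranges over all primitives. Moreover, for every $\epsilon>0$, some $\epsilon$-weak $W$ has $C_{\rm str}(P,W)\ge H(\tilde X|Y)-\epsilon$.*

The quantity $H(\tilde X|Y)$ is one of the monotones of Wolf and Wullschleger [8]. It can be a very loose bound on the capacity of the source alone, but it is exactly the bound that survives every helper.

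The third theorem applies to arbitrary primitives.

**Theorem 3.** *Let $P$ be a primitive. Every primitive $W$ satisfies $C_{\rm bit}(P,W)\le G(P)+G(W)$. For every $\epsilon>0$, some $\epsilon$-weak $W$ satisfies $C_{\rm bit}(P,W)\ge G(P)/2-\epsilon$.*

The upper bound is attained by a source that delivers one random bit OT, with $W$ trivial. We do not know whether the constant $1/2$ can be improved.

**Corollary 1.** *For every $\epsilon\in(0,1)$ there are a source $P$ and a primitive $W$ such that $C_{\rm str}$, $C_{\rm rev}$ and $C_{\rm bit}$ are at most $\epsilon$ for each of them alone, and at least $1/\epsilon$ for the pair.*

For an example, let $X$ and $Y$ be uniform bits with correlation $\theta\in(0,1)$, and let $h$ be the binary entropy function. As $\theta\to0$, the capacities of this source are at most $I(X;Y)\sim\theta^2/(2\ln2)$. By Wyner's formula [18], arbitrarily weak helpers allow every bit OT rate below

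$$\frac G2=h\Big(\frac{1-\theta}2\Big)-h\Big(\frac{1-\sqrt\theta}2\Big)\sim\frac{\theta}{2\ln2}.$$

They allow every string OT rate below $h((1-\theta)/2)$. This tends to one bit per sample as the source approaches independence.

## IV. Properties of the Gap

The first lemma is a quantitative form of [4, Lemmas 5–8]. Its proof follows the pattern of the monotonicity arguments in [9], [10].

**Lemma 1.** *If a protocol starts from independent views and the gaps of its calls sum to $\Gamma$, then its final views satisfy $G(R;S)\le\Gamma$.*

*Proof.* Local randomization and message passing are primitives of gap zero. It therefore suffices to show that a call to $W$ increases the gap of the views by at most $G(W)$.

Let $Z$ attain $G(R;S)$ for the views before the call. Given $Z=z$, the inputs $A$ and $B$ are independent. Generate $Z'$ from $(z,A,U,B,V)$ so that it attains the gap between $(A,U)$ and $(B,V)$ under this conditional law. Given $Z=z$, the joint law factors as

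$$p(z')\,p(a,u|z')\,p(r|a)\,p(b,v|z')\,p(s|b).$$

Hence $(R,U)\leftrightarrow(Z,Z')\leftrightarrow(S,V)$. Also,

$$I(R,U;Z|S,V)=H(Z|S,V)-H(Z|R,S)\le I(R;Z|S),$$

$$I(R,U;Z'|S,V,Z)\le H(Z'|B,V,Z)-H(Z'|A,U,B,V,Z)=I(A,U;Z'|B,V,Z).$$

Adding these inequalities and their mirror images gives $G(R,U;S,V)\le G(R;S)+G(W)$. ∎

The *dilution* $W_p$ acts as $W$ with probability $p$, independently of its inputs. Otherwise it gives both parties a special idle symbol.

**Lemma 2.** *We have $G(W_p)=pG(W)$, and each capacity of $W_p$ is at most $p$ times the corresponding capacity of $W$.*

*Proof.* The idle flag is a function of either side, so it is a function of any $Z$ that makes the sides conditionally independent. The gap is therefore the average of the two conditional gaps, and the idle one is zero.

To simulate $N$ calls to $W_p$, the parties toss the idle coins in public. For any $\delta>0$, with probability tending to one, they need at most $(p+\delta)N$ calls to $W$. Padding with empty messages keeps the schedule of calls fixed. ∎

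**Lemma 3.** *If $0<\alpha<H(\tilde X|Y)$, then $(\alpha,\beta)\notin\mathcal G(X;Y)$ for some $\beta>0$.*

*Proof.* The region is closed, so it suffices to exclude $(\alpha,0)$. Suppose that $X\leftrightarrow Z\leftrightarrow Y$ and $I(Y;Z|X)=0$. Then $P_{Y|X=x}=P_{Y|Z=z}$ whenever $P(x,z)>0$. Thus $Z$ determines $\tilde X$, and $I(X;Z|Y)\ge H(\tilde X|Y)$. ∎

The next lemma says that independent blocks cannot both be unpredictable and still look like source samples. It is a relative of the strong converse for Wyner's problem [20], and we prove it by the change-of-measure method described in [21].

**Lemma 4.** *Let $\alpha,\beta>0$ with $(\alpha,\beta)\notin\mathcal G(X;Y)$. Put $\rho_1=H(X|Y)-\alpha$ and $\rho_2=H(Y|X)-\beta$. There is a $\delta$ with $0<\delta<\min(\rho_1,\rho_2)$ such that the following holds for every $n$. If $\mathbf x\sim\mu$ on $\mathcal X^n$ and $\mathbf y\sim\nu$ on $\mathcal Y^n$ are independent, and $\tau$ is their joint type, then*

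$$\Pr\big[d(\tau,P_{X,Y})\le\delta,\ \ \mu(\mathbf x)\le2^{-n(\rho_1-\delta)},\ \ \nu(\mathbf y)\le2^{-n(\rho_2-\delta)}\big]\le2^{-n\delta}.$$

*Proof.* The choices $Z=X$ and $Z=Y$ show that $\rho_1,\rho_2>0$. Suppose the bound fails for some $\delta,n,\mu,\nu$, and condition $(\mathbf x,\mathbf y)$ on the displayed event. The divergence of the conditioned law from $\mu\times\nu$ is less than $n\delta$. That is,

$$\mathbb E\log\frac1{\mu(\mathbf x)}+\mathbb E\log\frac1{\nu(\mathbf y)}-H(\mathbf x,\mathbf y)<n\delta.$$

The first expectation is at least $H(\mathbf x)$ and at least $n(\rho_1-\delta)$. The second has the analogous bounds. Hence

$$I(\mathbf x;\mathbf y)\le n\delta,\qquad H(\mathbf x|\mathbf y)\ge n(\rho_1-2\delta),\qquad H(\mathbf y|\mathbf x)\ge n(\rho_2-2\delta).$$

Let $J$ be a uniform index and let $Z=(J,x^{J-1},y^{J-1})$. The chain rule gives

$$I(x^j;y^j)\ge I(x^{j-1};y^{j-1})+I(x_j;y_j|x^{j-1},y^{j-1}).$$

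Also, $H(x_j|x^{j-1},y^{j-1})\ge H(x_j|x^{j-1},\mathbf y)$. Summing over $j$, and arguing symmetrically for $y_j$, we obtain

$$I(x_J;y_J|Z)\le\delta,\qquad H(x_J|Z)\ge\rho_1-2\delta,\qquad H(y_J|Z)\ge\rho_2-2\delta.$$

The law of $(x_J,y_J)$ is the expected type, so it is within $\delta$ of $P_{X,Y}$. By Carathéodory's theorem, we can preserve this law and the three quantities while restricting $Z$ to $|\mathcal X||\mathcal Y|+3$ values.

If the bound failed for arbitrarily small $\delta$, compactness would give a Markov chain $X\leftrightarrow Z\leftrightarrow Y$ with $H(X|Z)\ge\rho_1$ and $H(Y|Z)\ge\rho_2$. Then $I(X;Z|Y)=H(X|Y)-H(X|Z)\le\alpha$, and likewise $I(Y;Z|X)\le\beta$. This contradicts the hypothesis. ∎

## V. Proofs of the Theorems

We use two standard entropy bounds. The first follows by conditioning on the indicator of the exceptional event. The second follows by conditioning on disagreement in an optimal coupling.

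- **(F1)** Suppose $J$ is a function of $(D,K)$, where $K$ takes at most $2^b$ values. If $J$ agrees with a function of $D$ outside an event of probability $p$, then $H(J|D)\le1+pb$.
- **(F2)** If $J,J'$ are $k$-bit strings and the laws of $(J,D)$ and $(J',D')$ are within distance $\epsilon$, then $|H(J|D)-H(J'|D')|\le1+\epsilon k$.

### A. Converse Results

The next two lemmas are finite-error forms of the evaluations of OT in [9] and [10]. We prove them for our security definition.

**Lemma 5.** *If a protocol gives $k$ bit OTs with error $\epsilon$, then $G(R;S)\ge(1-2\epsilon-2\epsilon^{1/4})k-2$.*

*Proof.* Let $R\leftrightarrow Z\leftrightarrow S$. By (2) and (F2),

$$I(R;Z|S)\ge H(Q|S)-H(Q|Z)\ge(1-\epsilon)k-1-H(Q|Z).$$

The mirror bound holds for $I(S;Z|R)$. It remains to show that $H(Q|Z)+H(T|Z)\le(1+2\epsilon^{1/4})k$.

Fix a coordinate $i$ and condition on $Z=z$. Let $p$ and $p'$ be the probabilities of the less likely values of $Q_i$ and $T_i$. Let $e$ be the probability of an error in coordinate $i$. We claim that $e\ge pp'$.

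If $pp'>0$, independently draw a share bit $o_q$ for each value $q$ of $Q_i$ and a share bit $o'_t$ for each value $t$ of $T_i$, from their conditional laws. The four equations $o_q\oplus o'_t=qt$ sum to $0=1$. Their failure probabilities therefore sum to at least one, which proves the claim.

Thus $\min(p,p')\le\sqrt e$. Since $h(p)\le2\sqrt p$, we get $h(p)+h(p')\le1+2e^{1/4}$. Average over $z$ using Jensen's inequality, and sum over $i$. ∎

Lemmas 1 and 5 prove the upper bound in Theorem 3.

**Lemma 6.** *If a protocol gives string OT of length $k$ with error $\epsilon$, then every function $D$ of $R$ satisfies*

$$(1-5\epsilon)k-4\le I(R;S|D)+H(D|S).$$

*Proof.* Put $O_0=O_A$ and $O_1=O_A\oplus Q$. By (1), $H(O_T|S)\le1+\epsilon k$. Since $T$ is a function of $S$,

$$H(O_T|D,T)\le I(R;S|D)+1+\epsilon k.$$

Since $Q=O_T\oplus O_{1-T}$,

$$H(O_{1-T}|D,T)\ge H(Q|S)-H(O_T|S)-H(D|S)\ge k-2(1+\epsilon k)-H(D|S).$$

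By (2), the laws of $(R,T)$ and $(R,1-T)$ are within $2\epsilon$. By (F2), the left sides of the two displays therefore differ by at most $1+2\epsilon k$. ∎

Taking $D$ to consist of all messages and Alice's inputs to and outputs from $W$ shows that $C_{\rm str}(W)$ is always finite.

*Proof of Theorem 1(b).* Suppose that the error $\epsilon$ tends to zero. Choose $X\leftrightarrow Z\leftrightarrow Y$ and $\alpha'$ with $I(X;Z|Y)<\alpha'<\alpha$ and $I(Y;Z|X)<\beta$. We may assume that the samples are delivered first. Generate $Z^n$ from them through $P_{Z|X,Y}$.

Given $Z^n$, the views $(Q,X^n)$ and $(T,Y^n)$ are independent. Apply Lemma 1 for each value of $Z^n$. This gives a $Z'$ such that $\bar Z=(Z^n,Z')$ makes the final views conditionally independent, and

$$I(R;Z'|S,Z^n)+I(S;Z'|R,Z^n)=o(n).$$

We first show that $Q$ cannot be guessed from $\bar Z$. Define the kernel $\tilde p(\bar z|s)=p(z^n|y^n)\,p(z'|z^n,s)$. Then

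$$\log\frac{p(\bar Z|R,S)}{\tilde p(\bar Z|S)}=\sum_{i=1}^n\log\frac{p(Z_i|X_i,Y_i)}{p(Z_i|Y_i)}+\log\frac{p(Z'|Z^n,R,S)}{p(Z'|Z^n,S)}.$$

The last term has mean $o(n)$, and it is below $-u$ with probability at most $2^{-u}$. It is therefore $o(n)$ in probability. By the law of large numbers, $p(\bar Z|R,S)\le2^{n\alpha'}\tilde p(\bar Z|S)$ with probability $1-o(1)$. By (2), $p(Q|S)\le2^{1-k}$ with probability at least $1-2\epsilon$. So, uniformly over functions $\phi$,

$$\Pr[\phi(\bar Z)=Q]\le o(1)+2\epsilon+\sum_{s,\bar z}p(s)\,2^{1-k}\,2^{n\alpha'}\tilde p(\bar z|s)=o(1).$$

The same argument applies to $T$.

Given $\bar Z$, now draw two copies $(Q_i,O_{A,i})$ of Alice's input and output and two copies $(T_j,O_{B,j})$ of Bob's, all independently. Each of the four pairings has the true joint law. With probability at least $1-4\epsilon$, all four equations $O_{A,i}\oplus O_{B,j}=Q_iT_j$ hold. Their sum is

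$$(Q_1\oplus Q_2)(T_1\oplus T_2)=0,$$

so $Q_1=Q_2$ or $T_1=T_2$. But a collision probability is at most the best guessing probability, so both events have probability $o(1)$. This is a contradiction. ∎

*Proof of the upper bound in Theorem 2.* Take a protocol for string OT of length $k$ that uses $N$ samples and $N$ calls to $W$, and has error $\epsilon\to0$. Replace each sample by the following steps. Alice draws $X$ and sends $\tilde X$, and Bob draws $Y$ from $P_{Y|\tilde X}$. The joint law of $(R,S)$ is unchanged, except that Bob now also sees $\tilde X^N$.

Fix $\delta>0$. Indexing the conditionally typical sequences gives a string $J$ of $\lceil N(H(\tilde X|Y)+\delta)\rceil$ bits such that $(S,J)$ determines $\tilde X^N$ with probability $1-o(1)$. By (2), we can couple $Q$ with a uniform $Q^*$ that is independent of $S$ and satisfies $\Pr[Q^*\ne Q]\le\epsilon$. The probability of guessing $Q^*$ from $(S,J)$ is at most $2^{|J|-k}$, where $|J|$ is the length of $J$.

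Let $\Lambda$ be a uniformly random linear map to $k'=k-\lceil N(H(\tilde X|Y)+2\delta)\rceil$ bits. We may assume $k'>0$. By the leftover hash lemma [22], $\Lambda Q^*$ is asymptotically uniform and independent of $(\Lambda,S,J)$. Hence $\Lambda Q$ is asymptotically uniform and independent of $(\Lambda,S,\tilde X^N)$.

On a $k'$-bit input $Q'$, Alice runs this protocol with a random $Q$, and then sends $\Lambda$ and $Q'\oplus\Lambda Q$. The outputs $\Lambda O_A$ and $\Lambda O_B\oplus T(Q'\oplus\Lambda Q)$ are shares of $TQ'$, with vanishing error. Only $W$ has been called. Letting $\delta\to0$ gives $C_{\rm str}(W)\ge C_{\rm str}(P,W)-H(\tilde X|Y)$. ∎

### B. Achievability

The argument has four steps:

1. Define the lock.
2. Show that source samples open it.
3. Show that it is nearly useless alone.
4. Dilute it to obtain the statements about rates.

**Step 1) The lock.** Fix $\alpha,\beta>0$ with $(\alpha,\beta)\notin\mathcal G(X;Y)$, and take $\rho_1,\rho_2,\delta$ from Lemma 4. Put

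$$\gamma=\delta/5,\qquad M_i=\big\lceil2^{n(\rho_i-2\gamma)}\big\rceil\quad(i=1,2).$$

For a pair $(\mathbf x,\mathbf y)$ of joint type $\tau$, let $\mathcal X_\tau(\mathbf y)$ be the set of all $\mathbf x'$ such that $(\mathbf x',\mathbf y)$ has type $\tau$. Define $\mathcal Y_\tau(\mathbf x)$ likewise. The sizes of these sets depend only on $\tau$. Call $\tau$ *admissible* if

$$d(\tau,P_{X,Y})\le\delta,\qquad|\mathcal X_\tau(\mathbf y)|\ge2^{n(H(X|Y)-\gamma)},\qquad|\mathcal Y_\tau(\mathbf x)|\ge2^{n(H(Y|X)-\gamma)}.$$

The lock $L$ takes $(\mathbf x,q)\in\mathcal X^n\times\{0,1\}^k$ from Alice and $(\mathbf y,t)\in\mathcal Y^n\times\{0,1\}^l$ from Bob. It acts as follows, with fresh randomness at every call.

- *Hashing.* It draws uniformly random functions $f_1:\mathcal X^n\to[M_1]$ and $f_2:\mathcal Y^n\to[M_2]$, and uniformly random orderings of $\mathcal X^n$ and $\mathcal Y^n$. The common output $\Pi$ consists of these four objects together with $f_1(\mathbf x)$, $f_2(\mathbf y)$ and $\tau$.
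- *Rejection.* If $\tau$ is not admissible, the lock *rejects*. It appends $(\mathbf x,\mathbf y)$ to $\Pi$ and sets the pads $c_1\in\{0,1\}^k$ and $c_2\in\{0,1\}^l$ to zero.
- *Pads.* Otherwise it lists, in the drawn order, the members of $\mathcal X_\tau(\mathbf y)$ with hash value $f_1(\mathbf x)$. It cuts the list into consecutive groups of size $2^k$, leaving fewer than $2^k$ members at the end. If $\mathbf x$ lies in a full group, $c_1$ is its position in that group. If not, $\mathbf x$ is *left over* and $c_1$ is drawn uniformly. The pad $c_2$ is obtained from $\mathbf y$ and $\mathcal Y_\tau(\mathbf x)$ in the same way, using $f_2$ and groups of size $2^l$.
- *Outputs.* It draws a uniform $o\in\{0,1\}^m$ and returns
$$U=(\Pi,\ t\oplus c_2,\ o),\qquad V=(\Pi,\ q\oplus c_1,\ o\oplus F(q,t)).$$

The function $f_1$ splits $\mathcal X_\tau(\mathbf y)$ into at most $M_1$ lists, so at most $M_12^k$ of its members are left over. By symmetry, each member is equally likely to be among them. For every fixed pair of admissible type, it follows that

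$$\Pr[\mathbf x\text{ is left over}]\le\frac{M_12^k}{|\mathcal X_\tau(\mathbf y)|}\le2\cdot2^{-n\gamma}.\tag{4}$$

The same bound holds for $\mathbf y$.

**Step 2) Source samples open the lock.** The parties submit $(X^n,Q)$ and $(Y^n,T)$ and output the last components of $U$ and $V$. These are always shares of $F(Q,T)$.

By type counting and continuity of entropy, every type in some fixed neighborhood of $P_{X,Y}$ is admissible for large $n$. Rejection therefore has exponentially small probability. It is seen by both parties and is independent of $(Q,T)$.

The law of $(X^n,Y^n)$ is constant on each joint type class. Given $(Q,T,Y^n,\Pi)$ and no rejection, $X^n$ is thus uniform on the list used to define $c_1$. The pad is uniform within each full group and also for the leftover members, so $c_1$ is exactly uniform. Hence the last two components of $V$ are uniform and independent of $(Q,T,Y^n,\Pi)$. The same reasoning applies to $U$.

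Unless the lock rejects, the protocol is therefore perfectly private, and this holds for every distribution of $(Q,T)$.

**Step 3) The lock alone is nearly useless.** The following lemma completes the proof of Theorem 1(a).

**Lemma 7.** *Let $\kappa=\log(|\mathcal X||\mathcal Y|)+\alpha+\beta$. Suppose that $n\gamma\ge1$ and $16n\kappa\,2^{-n\gamma}\le1$. Then $G(L)\le6$, and both $C_{\rm str}(L)$ and $C_{\rm rev}(L)$ are at most $9+20\kappa/\gamma$.*

*Proof.* Consider any protocol that starts from independent views and makes $N$ calls to $L$ and no other calls. For one call, let $\sigma_A=(\mathbf x,q,U)$ and $\sigma_B=(\mathbf y,t,V)$ be its two *sides*, and let $K=(\mathbf x,\mathbf y,c_1,c_2)$ be its *core*. Three properties follow from the definition of $L$:

- The core takes at most $2^{n\kappa}$ values.
- Given the core, each side determines the other.
- If nothing is left over, $(\mathbf x,\mathbf y,\Pi)$ determines the core.

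*(i) A record that makes the views independent.* We build a record $Z$, initially empty, such that $R\leftrightarrow Z\leftrightarrow S$ holds throughout the protocol. Every message is appended to $Z$. Messages and local randomization then preserve the Markov chain.

At a call, let $R,S,Z$ denote the values before it and $R',S',Z'$ the values after it. Call a sequence $\mathbf x'$ *heavy* if $\Pr[\mathbf x=\mathbf x'|Z]>2^{-n(\rho_1-\delta)}$. Define heavy sequences $\mathbf y'$ in the same way using $\rho_2$. There are at most $M_12^{-3n\gamma}$ heavy $\mathbf x'$ and at most $M_22^{-3n\gamma}$ heavy $\mathbf y'$.

If $\mathbf x$ is heavy, append $\zeta=(\mathsf A,\sigma_A)$ to the record. Otherwise append $\zeta=(\mathsf B,\sigma_B)$. Given $Z$, the joint law is $p(r)p(s)L(u,v|a,b)$, and the label of $\zeta$ is a function of $r$. Fixing the label and one side leaves a function of $(r,u)$ times a function of $(s,v)$. So the Markov chain persists.

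Call $\mathbf y'$ *likely* if $\Pr[\mathbf y=\mathbf y'|R]>2^{n\gamma}/M_2$. This notion depends only on Alice's view. There are at most $M_22^{-n\gamma}$ likely sequences.

Let $\mathcal E$ be the event that at least one of the following occurs:

1. $\mathbf x$ or $\mathbf y$ is left over.
2. The lock does not reject, and neither $\mathbf x$ nor $\mathbf y$ is heavy.
3. Some heavy $\mathbf x'\ne\mathbf x$ has the same hash as $\mathbf x$, or some heavy or likely $\mathbf y'\ne\mathbf y$ has the same hash as $\mathbf y$.

We bound these events by (4), by Lemma 4 conditionally on $Z$, and by a union bound, respectively. This gives $\Pr[\mathcal E]\le8\cdot2^{-n\gamma}$, and hence $2n\kappa\Pr[\mathcal E]\le1$.

*(ii) The record tells each party little.* Outside $\mathcal E$, either party can recover $\zeta$ from its own side, the record $Z$, and the label of $\zeta$. If the label is $\mathsf A$, then $\mathbf x$ is the unique heavy sequence with hash $f_1(\mathbf x)$. If the label is $\mathsf B$, then $\mathbf y$ either appears in $\Pi$ or is the unique heavy sequence with hash $f_2(\mathbf y)$. In each case, the party whose side was not recorded obtains the core and hence the other side.

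Charging one bit for the label and applying (F1), we obtain

$$H(\zeta|R',Z)\le3,\qquad H(\zeta|S',Z)\le3.$$

It follows that $H(Z'|S')\le H(Z|S)+3$ and

$$H(Z'|R')\le H(Z|R)-I(Z;U|R)+3.$$

The other steps of the protocol do not increase either conditional entropy. Marking final values with a star, we get

$$H(Z_*|S_*)\le3N,\qquad H(Z_*|R_*)+\sum_{\rm calls}I(Z;U|R)\le3N.\tag{5}$$

For a single call on arbitrary independent inputs, (5) gives $G(L)\le6$.

This does not yet bound the string capacity. Revealing $Z_*$ could tell Alice the one bit $T$, and that would destroy a string OT of any length. We need a record that Alice can compute herself.

*(iii) A heavy input is usually likely.* Let $\mathcal B$ be the event that $\mathbf y$ is heavy but not likely. We show that on this event the hash of $\mathbf y$ tells Alice a great deal about $Z$, which (5) allows only rarely.

Put $p_r=\Pr[\mathcal B|R=r]$. Given $R=r$ and $\mathcal B$, each value of $\mathbf y$ has probability at most $2^{n\gamma}/(M_2p_r)$, and $f_2$ is still uniform and independent of $\mathbf y$. The collision probability of $f_2(\mathbf y)$, averaged over $f_2$, is then at most

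$$\frac1{M_2}+\frac{2^{n\gamma}}{M_2p_r}\le\frac{2^{n\gamma+1}}{M_2p_r}.$$

Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality,

$$H(f_2(\mathbf y)\,|\,R=r,f_2,\mathcal B)\ge\log M_2-n\gamma-1-\log(1/p_r).$$

On the other hand, counting heavy sequences gives

$$H(f_2(\mathbf y)\,|\,R,Z,f_2,\mathcal B)\le\log M_2-3n\gamma.$$

The output $U$ contains $f_2$ and $f_2(\mathbf y)$. Conditioning on the indicator of $\mathcal B$ increases a mutual information by at most one bit, and $p_r\log(1/p_r)\le1$. Hence

$$I(Z;U|R)\ge\Pr[\mathcal B]\,I(Z;f_2(\mathbf y)|R,f_2,\mathcal B)-1\ge(2n\gamma-1)\Pr[\mathcal B]-2.$$

Combining this with (5) and $n\gamma\ge1$ yields

$$\sum_{\rm calls}\Pr[\mathcal B]\le\frac{5N}{n\gamma}.\tag{6}$$

*(iv) Alice's record.* Alice keeps a record $D$ containing every message and one entry $\hat\zeta$ for each call. If the lock rejects, her *candidate* for Bob's block is $\hat{\mathbf y}=\mathbf y$. Otherwise it is the first likely sequence with hash $f_2(\mathbf y)$, if there is one.

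- If she has a candidate, she computes a core $\hat K$ from $(\mathbf x,\hat{\mathbf y},\Pi)$, using zero for any pad that is not determined. She computes the side $\hat\sigma_B$ that corresponds to $\sigma_A$ under $\hat K$, and records $\hat\zeta=(\mathsf B,\hat\sigma_B)$.
- If she has no candidate, she records $\hat\zeta=(\mathsf A,\sigma_A)$, and we give $\hat K$ a fixed value.

The final record $D_*$ is a function of $R_*$.

Suppose that neither $\mathcal E$ nor $\mathcal B$ occurs. If Alice has a candidate, it is correct, so $\hat\zeta=(\mathsf B,\sigma_B)$. If she has none, then the lock has not rejected and $\mathbf y$ is not likely. So $\mathbf y$ is not heavy, $\mathbf x$ is heavy, and $\hat\zeta=\zeta=(\mathsf A,\sigma_A)$.

Outside $\mathcal E\cup\mathcal B$, the entry $\hat\zeta$ is therefore determined by its label and $(S',Z')$. By the decoding in part (ii), $\zeta$ is likewise determined by its label and $(Z,\hat\zeta)$. Both statements hold without exception if $(K,\hat K)$ is also given. By (F1),

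$$\max\{H(\hat\zeta|S',Z'),\ H(\zeta|Z,\hat\zeta)\}\le2+2n\kappa\Pr[\mathcal E\cup\mathcal B].$$

By (6), the right sides sum over the calls to at most $\Delta:=(3+10\kappa/\gamma)N$. Both records contain all the messages, so the chain rule gives

$$H(D_*|S_*,Z_*)\le\Delta,\qquad H(Z_*|D_*)\le\Delta.$$

Since $R_*\leftrightarrow Z_*\leftrightarrow S_*$ and $D_*$ is a function of $R_*$, we have $I(R_*;S_*|Z_*,D_*)=0$. Together with (5), this gives

$$I(R_*;S_*|D_*)\le\Delta,\qquad H(D_*|S_*)\le3N+\Delta.$$

Lemma 6 now yields $C_{\rm str}(L)\le9+20\kappa/\gamma$. The construction is symmetric under exchanging the parties, so the same bound holds for $C_{\rm rev}(L)$. ∎

**Step 4) From one call to rates.** Let $W=L_{1/n}$. By Lemmas 2 and 7, $W$ is $\epsilon$-weak once $n$ is large. Fix such an $n$, and let $\pi_n$ be the probability that $L$ does not reject a block of source samples.

Given $N$ samples and $N$ calls to $W$, the parties form $\lfloor N/n\rfloor$ blocks. They submit each block, with fresh uniform $q$ and $t$, until a call is not idle. Idle calls reveal nothing, and rejected blocks are discarded. As $N\to\infty$, with probability tending to one, they obtain at least $(\pi_n-o(1))N/n$ independent and perfectly private sharings of $F$ on uniform inputs. Recall that $\pi_n\to1$ as $n\to\infty$.

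*Proof of achievability in Theorem 2.* We may assume that $H(\tilde X|Y)>0$. Take $0<\alpha<H(\tilde X|Y)$, and take $\beta$ from Lemma 3. Let $F(q,t)=t_1q$, where $t_1$ is the first bit of $t$. Apply (3) to all the sharings, with the same choice bit $T$ and successive pieces of $Q$. This gives

$$C_{\rm str}(P,W)\ge\pi_n\lfloor n\alpha\rfloor/n.$$

Taking $\alpha$ close to $H(\tilde X|Y)$ and then $n$ large proves the second assertion of the theorem. Since $C_{\rm str}(W)\le\epsilon$, the first assertion follows from it and the converse. ∎

*Proof of achievability in Theorem 3.* We may assume that $G(P)>0$. Take $0<\alpha<G(P)/2$, and choose independent inputs with $G(A,U;B,V)>2\alpha$. Calling $P$ on fresh inputs with these laws produces samples of the source $((A,U),(B,V))$. The point $(\alpha,\alpha)$ lies outside its gap region.

Let $F$ be the coordinatewise product. By (3), $C_{\rm bit}(P,W)\ge\pi_n\lfloor n\alpha\rfloor/n$. Take $\alpha$ close to $G(P)/2$ and then $n$ large. ∎

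*Proof of Corollary 1.* We use the inner product, whose large gap was noted in [19]. Let $(X,Y)$ be uniform on the orthogonal pairs in $\mathbb F_2^j\times\mathbb F_2^j$. There are at least $2^{2j-1}$ such pairs, so $I(X;Y)\le1$.

If $X\leftrightarrow Z\leftrightarrow Y$, then for each $z$ the conditional supports of $X$ and $Y$ span orthogonal subspaces. Thus $H(X,Y|Z)\le j$. It follows that $C(X;Y)\ge j-1$ and $G(X;Y)\ge j-2$.

Let $P$ be this source diluted with probability $\epsilon$. By Lemma 2, its three capacities are at most $\epsilon$, while $G(P)\ge\epsilon(j-2)$. Theorem 3 supplies an $\epsilon$-weak $W$ with

$$C_{\rm bit}(P,W)\ge\epsilon(j-2)/2-\epsilon.$$

This exceeds $1/\epsilon$ for large $j$, and both string capacities of the pair are at least as large. ∎

## References

[1] J. Kilian, "Founding cryptography on oblivious transfer," STOC, 1988.

[2] H. K. Maji, M. Prabhakaran, and M. Rosulek, "A unified characterization of completeness and triviality for secure function evaluation," INDOCRYPT, 2012.

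[3] J. Kilian, "More general completeness theorems for secure two-party computation," STOC, 2000.

[4] Y. Wang, P. Ishwar, and S. Rane, "An elementary completeness proof for secure two-party computation primitives," arXiv:1402.4360.

[5] A. C. A. Nascimento and A. Winter, "On the oblivious-transfer capacity of noisy resources," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] R. Ahlswede and I. Csiszár, "On oblivious transfer capacity," in *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, 2013.

[7] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," arXiv:1404.5715.

[8] S. Wolf and J. Wullschleger, "New monotones and lower bounds in unconditional two-party computation," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

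[10] K. S. Rao and V. M. Prabhakaran, "A new upperbound for the oblivious transfer capacity of discrete memoryless channels," arXiv:1405.2049.

[11] S. Suda and S. Watanabe, "An improved lower bound on oblivious transfer capacity using polarization and interaction," arXiv:2501.11883.

[12] S. Koyama and S. Watanabe, "A new lower bound on oblivious transfer capacity via reverse reconciliation," arXiv:2612.46743.

[13] G. Smith and J. Yard, "Quantum communication with zero-capacity channels," arXiv:0807.4935.

[14] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," arXiv:0904.4050.

[15] A. Winter and D. Yang, "Potential capacities of quantum channels," arXiv:1505.00907.

[16] G. Prettico and A. Acín, "Can bipartite classical information resources be activated?" arXiv:1203.1445.

[17] D. Beaver, "Precomputing oblivious transfer," CRYPTO, 1995.

[18] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

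[19] M. M. Prabhakaran and V. M. Prabhakaran, "Tension bounds for information complexity," arXiv:1408.6285.

[20] L. Yu and V. Y. F. Tan, "Wyner's common information under Rényi divergence measures," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[21] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[22] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, vol. 38, 2008.
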